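\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{enumitem}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{procedure}[theorem]{Procedure}
\newtheorem{openproblem}[theorem]{Open problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
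\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\MI}{MI}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Influence budgets under correlation: Minimax estimation of
monotone functions in the multivariate probit model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider regression on $d$ correlated binary features, obtained by
thresholding a Gaussian vector. The target $f:\{0,1\}^d\to[0,1]$ is
monotone and has total influence at most $K$, where $K\ge1$. Suppose
that the design is known, that the sample size $n$ is large, and that
$d\ge n^a$ for a fixed $a>0$. We prove that the minimax squared risk
under Gaussian noise, maximized over all such designs, is of exact order
\[
 \min\Bigl\{1,\frac{K}{\sqrt{k_n}}\Bigr\},\qquad
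 k_n=\frac{\log n}{\log(2+\log d/\log n)} .
\]
In polynomial dimension, the bound $K/\sqrt{\log n}$ known for
independent fair bits thus holds for every correlation matrix, and it
is sharp for the worst one. For fixed $K$, uniform consistency is
possible if and only if $\log\log d=o(\log n)$. When the design is
unknown, with bounded thresholds and smallest eigenvalue bounded away
from zero, a single estimator attains the same rate up to a factor
$\sqrt{\log(2+k_n)}$. This second result rests on a junta theorem of
Friedgut type for these designs, which fails without the eigenvalue
condition.
\end{abstract}

\section{Introduction}

\subsection{Context and motivation}

Monotonicity alone does not make a function of many binary features
estimable. \citet{biau} proposed to add a bound $K$ on the total
influence, as a nonlinear counterpart of an $\ell_1$ constraint. For
independent fair bits, he obtained the risk bound $CK/\sqrt{\log n}$
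whenever $\log d\le n^{1-\varepsilon}$, together with a lower bound of
order $K^2/(\log n)^{3/2}$.

The risk factors, credit flags and genetic variants behind this model
are neither independent nor balanced. They are commonly described by
the multivariate probit model, in which a feature is present when a
latent Gaussian liability exceeds a threshold \citep{ashford}. In linear
regression, a main attraction of the $\ell_1$ constraint is that it
gives consistent prediction however the features are correlated
\citep{greenshtein}. We ask whether an influence budget is equally
robust, and what correlation costs.

\subsection{The model}

A \emph{probit design} is a pair $(\Sigma,\tau)$, where $\Sigma$ is a
positive definite $d\times d$ correlation matrix and $\tau\in\R^d$. It
generates the features
\[
 X_i=\one\{G_i>\tau_i\},\qquad i\in[d],\qquad G\sim N(0,\Sigma).
\]
We observe $n$ independent copies of $(X,Y)$, where $Y=f(X)+\varepsilon$.
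The noise is independent of $X$ and satisfies
$\E e^{t\varepsilon}\le e^{\sigma^2t^2/2}$ for all $t$, with $\sigma>0$.
The risk $R(\hat f,f)$ is the expectation of $(\hat f(X)-f(X))^2$ over
the sample and a fresh $X$.

Let $\Delta_if(x)$ be the change in $f(x)$ when $x_i$ is switched from
$0$ to $1$. For monotone $f$, define
\[
 I_i(f):=e^{-\tau_i^2/2}\,\E[\Delta_if(X)\mid G_i=\tau_i],\qquad
 I(f):=\sum_{i=1}^dI_i(f).
\]
Differentiating $\E f(X)$ with respect to the thresholds gives
\begin{equation}\label{eq:russo}
 I(f)=\sqrt{2\pi}\;\frac{d}{du}\Big|_{u=0}
 \E f\bigl((\one\{G_i+u>\tau_i\})_{i\le d}\bigr).
\end{equation}
The total influence therefore measures how fast the mean outcome grows
when all liabilities are raised together. We write $\cF_K(\Sigma,\tau)$
for the class of monotone $f:\{0,1\}^d\to[0,1]$ with $I(f)\le K$.

\begin{example}\label{ex}
\emph{(a) Independent fair bits.} If $\Sigma=\Id$ and $\tau=0$, then
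$\cF_K(\Sigma,\tau)$ is exactly the class of \citet{biau}.

\emph{(b) Linear functions.} If $f(x)=\sum_i\beta_ix_i$ with
$\beta_i\ge0$, then $I(f)\le\|\beta\|_1$ for every design.

\emph{(c) Small influence without a small junta.} Let $\tau=0$ and
$G_i=(Z_0+sW_i)/\sqrt{1+s^2}$, where $Z_0,W_1,\dots,W_d$ are independent
standard normal variables and $s=(2\log d)^{-1/2}$. By \eqref{eq:russo},
$f(x)=\max_ix_i$ has $I(f)\le\sqrt{1+s^2}$. With probability tending to
one as $d\to\infty$, we have $f(X)=\one\{Z_0>-1\}$, whereas any given
$d^{o(1)}$ features all equal $\one\{Z_0>0\}$. So $f$ stays at a
constant distance from all functions of $d^{o(1)}$ features.
\end{example}

\subsection{Main contributions}

For known designs and $d\ge n^a$, we determine the worst-case minimax
risk up to constants. We then show that the design need not be known if
its thresholds are bounded and its smallest eigenvalue is bounded below.
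The loss is then at most a factor of order $\sqrt{\log\log n}$, although
$d$ may be far too large for the law of $X$ to be estimated. Under the
same two conditions, we prove that a function of bounded influence is
close to a function of polylogarithmically many observed features.

\section{Main results}

For $n\ge2$, $d\ge1$ and $u>0$, put
\[
 k_n:=\frac{\log n}{\log(2+\log d/\log n)},\qquad
 \psi(u):=u\log\Bigl(2+\frac{\log d}{u}\Bigr).
\]

\subsection{Minimax bounds}

\begin{theorem}[Known design]\label{thm:main}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item \textbf{Upper bound.} There is a constant $C$, depending only on
$\sigma$, with the following property. For all $n\ge2$, $d\ge1$ and every
probit design, some estimator $\hat f_n$, which uses the design,
satisfies for all $K\ge1$
\[
 \sup_{f\in\cF_K(\Sigma,\tau)}R(\hat f_n,f)\le C\,\frac K{\sqrt{k_n}} .
\]
\item \textbf{Lower bound.} Let $a\in(0,1]$ and let the noise be
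$N(0,\sigma^2)$. There are $c>0$ and $n_0$, depending only on $a$ and
$\sigma$, with the following property. For all $n\ge n_0$ and $d\ge n^a$,
some design with $\tau=0$ and $\Sigma\succeq\frac12\Id$ satisfies for all
$K\ge1$
\[
 \inf_{\tilde f}\sup_{f\in\cF_K(\Sigma,\tau)}R(\tilde f,f)
 \ge c\,\min\Bigl\{1,\frac K{\sqrt{k_n}}\Bigr\}.
\]
The infimum includes estimators that know the design and $K$.
\end{enumerate}
\end{theorem}

If $n^a\le d\le n^A$ with $a$ and $A$ fixed, the worst-case rate is
$\min\{1,K/\sqrt{\log n}\}$. If $\log d\ge(\log n)^{1+a}$, it is
$\min\{1,K\sqrt{\log\log d/\log n}\}$. In particular, the worst-case risk
does not tend to zero when $\log d$ is a power of $n$. This happens even
with balanced features and $\Sigma\succeq\frac12\Id$, so a restricted
eigenvalue condition does not restore the range of dimensions allowed
under independence.

\subsection{Adaptive minimax bounds}

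For $\lambda\in(0,\frac12]$ and $T\ge0$, call a design
\emph{$(\lambda,T)$-regular} if $\Sigma\succeq\lambda\Id$ and
$\max_i|\tau_i|\le T$. Each liability then has an independent component
of variance $\lambda$. The rest of the covariance is arbitrary: the
correlations may have any signs, and the largest eigenvalue may be of
order $d$.

\begin{theorem}[Unknown design]\label{thm:adaptive}
For all $n\ge2$, $d\ge1$, $\lambda$ and $T$, there is an estimator
$\hat f_n$ such that, for every $(\lambda,T)$-regular design and every
$K\ge1$,
\[
 \sup_{f\in\cF_K(\Sigma,\tau)}R(\hat f_n,f)
 \le CK\sqrt{\frac{\log(2+k_n)}{k_n}} .
\]
If $d\le n^{1/10}$, the factor $\log(2+k_n)$ can be omitted. The constant
$C$ depends only on $\sigma$, $\lambda$ and $T$.
\end{theorem}

The design of Theorem~\ref{thm:main}(ii) is regular. Over regular
designs, the condition for uniform consistency at fixed $K$ is therefore
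$\log\log d=o(\log n)$, whether or not the design is known. The
structural result behind Theorem~\ref{thm:adaptive} is the following.

\begin{theorem}[Junta theorem]\label{thm:junta}
Let the design be $(\lambda,T)$-regular, and let $K\ge1$,
$f\in\cF_K(\Sigma,\tau)$ and $\eta\in(0,\frac12]$. There is a nonempty
set $J\subseteq[d]$ such that
\[
 \E\Var(f(X)\mid X_J)\le CK\eta
 \qquad\text{and}\qquad
 \log|J|\le C\,\psi\bigl(\eta^{-2}\log(1/\eta)\bigr),
\]
where $C$ depends only on $\lambda$ and $T$.
\end{theorem}

For fixed $\eta$, the size of $J$ is polylogarithmic in $d$.
Example~\ref{ex}(c) shows that the eigenvalue condition cannot be removed.

\subsection{Notation and organization}

We write $\varphi$ and $\Phi$ for the standard normal density and
distribution function, $\gamma$ for the standard Gaussian measure,
$|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm, and
$\MI$ for mutual information. The constants $c,C$ may change from line to
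line. The function $\psi$ is increasing, and $\psi(bu)\le b\psi(u)$ for
$b\ge1$. With $r=\log d/\log n$, the inequality
$2+r\log(2+r)/c\le(2+r)^2/c$ gives
\begin{equation}\label{eq:psi}
 \psi(ck_n)\le c\,\bigl(2+\log_2(1/c)\bigr)\log n,\qquad 0<c\le1 .
\end{equation}
Section~\ref{sec:sparsity} explains the approach and reviews earlier
work. Section~\ref{sec:tools} proves an entropy bound and
Theorem~\ref{thm:junta}. The upper bounds are proved in
Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}.
Section~\ref{sec:disc} lists what remains open.

\section{Soft sparsity under correlation}\label{sec:sparsity}

Write $G_i=\ip{v_i}Z$, where $Z\sim\gamma$ and the unit vectors $v_i$ are
the rows of $\Sigma^{1/2}$. As a function of $Z$, the target is constant
on the cells cut out by the hyperplanes $\{G_i=\tau_i\}$. We use the
budget in three ways.

\smallskip
\emph{Smoothness.} The budget bounds the Gaussian total variation of this
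function. Smoothing at scale $\eta$ thus costs at most $K\eta$ in squared
error.

\smallskip
\emph{Few directions.} The smoothed gradient is a combination of the
$v_i$ whose coefficients have mean $\ell_1$ norm at most $K$. We show
that the resulting entropy is at most $e^{C\psi(\eta^{-2})}$. When
$\log d\ge\eta^{-2}$, this is a fixed power of the number of monomials of
degree $\eta^{-2}$ in $\log d$ variables.

\smallskip
\emph{Observability.} The features of small influence act essentially
through a few averages of their liabilities. In a regular design, these
averages can be recovered from a small subsample of the binary features.

\medskip\noindent\textbf{Related work.}

\emph{Independent features.} The analysis of \citet{biau} is based on the
junta theorem of \citet{friedgut}. \citet{kelman} sharpened the
underlying Fourier concentration, and \citet{biau2} treats quadratic
budgets under the uniform design. Influences defined by boundary measures
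go back to \citet{keller}, and \citet{austin} proved a junta theorem for
Lipschitz functions on the solid cube.

\smallskip
\emph{Dependent features.} \citet{graham} proved influence inequalities
for monotonic measures, and \citet{koehler} for rapidly mixing models of
bounded degree. \citet{chandra} obtain low-degree learning algorithms
for Gibbs distributions. We assume neither positive dependence nor
mixing.

\smallskip
\emph{Gaussian space.} Sets of bounded Gaussian surface area can be
learned by polynomial regression \citep{kos,pesenti}, and
\citet{bizeul} study the entropy of Lipschitz functions. At fixed
accuracy, their sample sizes are powers of the dimension, whereas ours
are powers of $\log d$. Closest in spirit are the gradient complexity of
\citet{eldan18} and the sparsification of Gaussian suprema by \citet{de}.
The latter is dimension-free but concerns convex objects, and its juntas
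depend on linear forms rather than on their signs.

\smallskip
\emph{Methods.} Section~\ref{ssec:curve} combines the filtering equations
behind stochastic localization \citep{eldan13} with the martingale proof
of the logarithmic Sobolev inequality \citep{capitaine}.
Lemma~\ref{lem:needle} is a variant of the cross-ratio isoperimetric
inequality of \citet{lovasz}.

\section{Metric entropy and junta approximation}\label{sec:tools}

\subsection{Gaussian smoothing}

Fix $\eta\in(0,\frac12]$ and put $\rho=\sqrt{1-\eta^2}$. Let
$Ph(z)=\E h(\rho z+\eta Z')$ with $Z'\sim\gamma$. For a list $\cV$ of at
most $2d$ vectors in the unit ball of some $\R^q$, let
$\cH(\cV,K,\eta)$ be the set of $C^1$ functions $F:\R^q\to[0,1]$ such that
\[
 |\nabla F|\le\frac1\eta,\qquad \nabla F=\sum_{v\in\cV}c_v\,v,\qquad
 \int\sum_{v\in\cV}|c_v|\,d\gamma\le K
\]
for some measurable functions $c_v$.

\begin{lemma}\label{lem:smooth}
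Let $f\in\cF_K(\Sigma,\tau)$, define $h$ by $h(Z)=f(X)$, and let $F=P^2h$.
\begin{enumerate}[label=(\roman*),nosep]
\item $|\nabla Ph|\le1/\eta$ and $\nabla Ph=\sum_ic_iv_i$, where
$c_i\ge0$ and $\E c_i(Z)\le I_i(f)$.
\item $\E[Pc_i(Z)\,|G_i-\tau_i|]\le2\eta(1+|\tau_i|)I_i(f)$.
\item $F\in\cH((v_i)_{i\le d},K,\eta)$ and $\|h-F\|^2\le K\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first bound follows from
$\nabla Ph(z)=(\rho/\eta)\E[Z'h(\rho z+\eta Z')]$. Let $\nu_i$ be the law
of $Z$ given $G_i=\tau_i$, weighted by $\varphi(\tau_i)\Delta_if(X)$. Its
mass is $I_i(f)/\sqrt{2\pi}$. The distributional gradient of $h$,
multiplied by the Gaussian density, is $\sum_iv_i\nu_i$. Since
$\nabla P=\rho P\nabla$ and $P$ is reversible, (i) holds with
$c_i=\rho\,d(\nu_iP)/d\gamma$. Two steps of $P$ from a point with
$G_i=\tau_i$ give $G_i\sim N(\rho^2\tau_i,1-\rho^4)$, which proves (ii).

For (iii), membership follows from $\nabla F=\rho\sum_i(Pc_i)v_i$.
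Differentiating along $Z\cos t+Z'\sin t$ gives the classical bound
$\E|g-Pg|\le\sqrt{2/\pi}\,\arcsin(\eta)\,\E|\nabla g|$ for smooth $g$
\citep{ledoux}. Applying it to finer and finer smoothings of $h$ yields
$\E|h-Ph|\le K\eta/2$. Hence $\|h-F\|^2\le\E|h-F|\le K\eta$.
\end{proof}

\subsection{An inequality for learning curves}\label{ssec:curve}

Let $F=F^\theta$ be a random function on $\R^q$, where $\theta$ takes
finitely many values and each $F^\theta$ is bounded and $C^1$ with bounded
gradient. Let $\cS\subset L^2(\gamma)$ be the span of these functions. We
observe $O_s=sF+W_s$, where $W$ is an independent standard Brownian motion
in $\cS$. Let $(\cO_s)$ be the filtration of $O$, and set
\[
 F_s=\E[F\mid\cO_s],\quad R_s=F-F_s,\quad
 C_s=\E[R_s\otimes R_s\mid\cO_s],\quad \mmse(s)=\E\tr C_s .
\]
We use three standard facts \citep{liptser,duncan}. The innovation
$\bar W_s=W_s+\int_0^sR_u\,du$ is an $(\cO_s)$-Brownian motion. Next,
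$dF_s=C_s\,d\bar W_s$, so that $C_s+\int_0^sC_u^2\,du$ is a martingale.
Finally,
\begin{equation}\label{eq:duncan}
 \MI(\theta;O_s)=\frac12\int_0^s\mmse(u)\,du .
\end{equation}

\begin{proposition}\label{prop:curve}
If $F$ takes its values in $\cH(\cV,K,\eta)$ and $\mmse(0)\le V$, then for
$s\ge1/V$,
\[
 \mmse(s)\log(sV)\le CV\Bigl(1+\psi\Bigl(\frac K{\eta V}\Bigr)\Bigr),
\]
where $C$ is an absolute constant.
\end{proposition}

Operators on $\cS$ are extended by zero on $\cS^\perp$ and act on vector
fields coordinate by coordinate. The proof goes through the quantities
\[
 a_s(F):=\E\ip{\nabla R_s}{C_s\nabla R_s},\qquad
 \cA(F):=\int_0^\infty a_s(F)\,ds .
\]
The integral is finite, because the gradients are bounded and $\mmse$ is
integrable by \eqref{eq:duncan}. For $t\in(0,1]$, put
$F^{x,t}(y)=F(x+\sqrt t\,y)$, and let $\E_x$ denote the average over
$x\sim N(0,(1-t)\Id)$.

\begin{lemma}\label{lem:flow}
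If $\mmse(0)\le V$ and $s\ge1/V$, then
\[
 \frac12\mmse(s)\log(sV)\le V+\int_0^1\E_x\cA(F^{x,t})\,\frac{dt}t .
\]
\end{lemma}

\begin{proof}
Let $e_\theta$ be the indicator vector of $\theta$. For a matrix
$\Gamma\succeq0$, observe $\Gamma^{1/2}e_\theta$ in standard Gaussian
noise. Let $\cI(\Gamma)$ be the mutual information between $\theta$ and
this observation, and let $\Xi$ be the posterior covariance of
$e_\theta$. Both are continuous in $\Gamma$. On positive definite
matrices, $\cI$ is smooth and
\[
 D^2\cI(\Gamma)[H,H]=-\tfrac12\E\tr(\Xi H\Xi H)
\]
(see \citealp{payaro}). Indeed, for $H\succeq0$, passing from $\Gamma$ to
$\Gamma+uH$ amounts to observing $H^{1/2}e_\theta$ for an additional time
$u$, and the formula follows from the three facts above. Both sides are
quadratic in $H$, so it holds for every symmetric $H$.

Let $(Z_u)_{u\le1}$ be a Brownian motion in $\R^q$, and define
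\[
 \Gamma_u^{\theta\theta'}=s\,\E[(F^\theta F^{\theta'})(Z_1)\mid Z_u],\qquad
 B_{l,u}^{\theta\theta'}=\E[(F^{\theta'}\partial_lF^\theta)(Z_1)\mid Z_u].
\]
Then $d\Gamma_u=s\sum_l(B_{l,u}+B_{l,u}^\top)\,dZ_u^l$. Apply It\^o's
formula to $\cI(\Gamma_u+\beta\Id)$ and let $\beta\downarrow0$. This gives
\begin{align*}
 \cI(\Gamma_0)-\E\cI(\Gamma_1)
 &=\frac{s^2}4\int_0^1\sum_l\E\bigl\|\Xi^{1/2}(B_{l,u}+B_{l,u}^\top)
   \Xi^{1/2}\bigr\|_{\HS}^2\,du\\
 &\le s^2\int_0^1\sum_l\E\tr(\Xi B_{l,u}\Xi B_{l,u}^\top)\,du .
\end{align*}
Given $Z_u=x$ and with $t=1-u$, the matrix $\Gamma_u$ is $s$ times the
Gram matrix of the values of $F^{x,t}$. The last integrand is therefore
$\E_xa_s(F^{x,t})/t$. Moreover, $\cI(\Gamma_0)=\MI(\theta;O_s)$. The matrix
$\Gamma_1$ corresponds to one scalar observation of $\sqrt s\,F(Z_1)$, so
the Gaussian capacity bound and Jensen's inequality give
$\E\cI(\Gamma_1)\le\frac12\log(1+sV)$. Hence, for every $s>0$,
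\[
 \frac{\mmse(s)}{2s}\le\frac{\MI(\theta;O_s)}{s^2}
 \le\frac{\log(1+sV)}{2s^2}+\int_0^1\E_xa_s(F^{x,t})\,\frac{dt}t .
\]
Integrate from $1/V$ to $s$, using that $\mmse$ is nonincreasing and that
$\int_1^\infty u^{-2}\log(1+u)\,du=2\log2$.
\end{proof}

Put $m=\log(2ed)$. For a random function or vector field $w$, write
$\|w\|_\star^2=\E\int|w|^2d\gamma$.

\begin{lemma}\label{lem:flux}
Let $\mmse(0)\le V$. Let $w=\sum_{v\in\cV}c_vv$ be a bounded vector field
determined by $\theta$, and let $\kappa=\sum_v|c_v|$. Put
$\tilde w_s=w-\E[w\mid\cO_s]$. For every $\ell\ge0$,
\[
 \E\int_0^\infty\!\ip{\tilde w_s}{C_s\nabla R_s}\,ds
 \le\|w\|_\star\Bigl(\sqrt{(\ell+1)\cA(F)}+2\|\nabla F\|_\star\Bigr)
 +7e^{-\ell/4}\sqrt{mV}\,\|\kappa\|_\star .
\]
\end{lemma}

\begin{proof}
Let $\chi:\R\to[0,1]$ be Lipschitz, equal to $1$ on $(-\infty,\ell]$ and
to $0$ on $[\ell+1,\infty)$. Define adapted symmetric operators on $\cS$ by
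\[
 Q_0=0,\qquad \dot Q_s=A_sC_sA_s,\qquad A_s=\chi(Q_s).
\]
The derivative of $\tr(Q_s-(\ell+1)\Id)_+^2$ vanishes, so
$0\preceq Q_s\preceq(\ell+1)\Id$. We split
$C_s=A_sC_s+(\Id-A_s)C_s$.

\medskip\noindent\textbf{Part 1: The term $A_sC_s$.}
Let $D_s$ be the sum over $l$ of the posterior covariance operators of the
projections of the coordinates $w_l$ on $\cS$. It is a positive
semidefinite supermartingale. Hence the nonnegative quantity
$\E\tr(D_s((\ell+1)\Id-Q_s))$ decreases at rate at least
$\E\tr(D_s\dot Q_s)$, and
\[
 \E\int_0^\infty\ip{\tilde w_s}{A_sC_sA_s\tilde w_s}\,ds
 =\E\int_0^\infty\tr(D_s\dot Q_s)\,ds\le(\ell+1)\|w\|_\star^2 .
\]
By Cauchy--Schwarz, this term contributes at most
$\|w\|_\star\sqrt{(\ell+1)\cA(F)}$.

\medskip\noindent\textbf{Part 2: The size of the remainder.}
Work in an eigenbasis of $Q_s$, with eigenvalues $q_i$. The divided
differences of $e^{x/2}$ satisfy
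$(e^{q_i/2}-e^{q_j/2})/(q_i-q_j)\le\frac14(e^{q_i/2}+e^{q_j/2})$, so
\[
 \tr\Bigl(C_s\frac d{ds}e^{Q_s/2}\Bigr)
 \le\frac14\sum_{i,j}(e^{q_i/2}+e^{q_j/2})\chi(q_i)\chi(q_j)(C_s)_{ij}^2
 \le\frac12\tr(e^{Q_s/2}C_s^2).
\]
Since $C_s$ has drift $-C_s^2$, we get
$\frac d{ds}\E\tr(e^{Q_s/2}C_s)\le-\frac12\E\tr(e^{Q_s/2}C_s^2)$. Together
with $(\Id-A_s)^2\preceq e^{-\ell/2}e^{Q_s/2}$, this gives
\begin{equation}\label{eq:rem1}
 \E\int_0^\infty\|C_s(\Id-A_s)\|_{\HS}^2\,ds\le2e^{-\ell/2}V .
\end{equation}
It\^o's isometry for the martingale $\nabla F_s$ also gives
\begin{equation}\label{eq:rem2}
 \E\int_0^\infty\|\nabla C_s(\Id-A_s)\|_{\HS}^2\,ds
 \le\E\int_0^\infty\|\nabla C_s\|_{\HS}^2\,ds\le\|\nabla F\|_\star^2 .
\end{equation}

\medskip\noindent\textbf{Part 3: The term $(\Id-A_s)C_s$.}
Since $\E[R_s\mid\cO_s]=0$, we may replace $\tilde w_s$ by $w$ in this
term. Let $e_y\in\cS$ represent evaluation at $y$, and put
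$\xi_s=C_s(\Id-A_s)e_y$. Define $L_s:\cS\to\R^q$ by
$L_sg=\int\xi_s\nabla g\,d\gamma$. The term equals
$\E\int\ip{w(y)}{N(y)}\,\gamma(dy)$, where
\[
 N(y)=\int_0^\infty L_sR_s\,ds
 =\int_0^\infty L_s\,d\bar W_s-\int_0^\infty L_s\,dW_s .
\]
Each of the last two integrals is the terminal value of a martingale, the
first for $(\cO_s)$ and the second for the filtration of $(\theta,W)$. Fix
$y$ and let $M$ be either martingale.

The adjoint of the directional derivative $\partial_v$ in $L^2(\gamma)$
satisfies $\|\partial_v^*\xi\|^2=|v|^2\|\xi\|^2+\|\partial_v\xi\|^2$. Hence
\[
 L_sL_s^*\preceq\alpha_s\Id+H_s,\qquad
 \alpha_s=\|\xi_s\|^2,\qquad H_s=\int\nabla\xi_s\nabla\xi_s^\top d\gamma .
\]
Let $dM'=\alpha_s(\alpha_s\Id+H_s)^{-1}dM$, with $dM'=0$ when
$\alpha_s=0$, and let $M''=M-M'$. The covariation rates of $M'$ and $M''$
are at most $\alpha_s\Id$ and $H_s$, respectively. In particular,
$\E|M''_\infty|^2\le\E\int\tr H_s\,ds$.

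For $M'$, take $p=2m$ and $\beta>0$. The Hessian of
$x\mapsto(\beta+\sum_v|x_v|^p)^{2/p}$ is bounded above by a nonnegative
diagonal matrix whose trace is, by H\"older's inequality, at most
$2(p-1)(2d)^{2/p}\le4em$. Apply It\^o's formula with $x_v=\ip v{M'}$ and
let $\beta\downarrow0$ to obtain
\[
 \E\max_{v\in\cV}\ip v{M'_\infty}^2\le2em\,\E\int_0^\infty\alpha_s\,ds .
\]
Now
$|\ip w{M_\infty}|\le\kappa\max_v|\ip v{M'_\infty}|+|w|\,|M''_\infty|$.
The averages of $\alpha_s$ and $\tr H_s$ over $y\sim\gamma$ are the
leftmost integrands in \eqref{eq:rem1} and \eqref{eq:rem2}. By
Cauchy--Schwarz, the two martingales contribute together at most
\[
 2\|\kappa\|_\star\sqrt{4em\,e^{-\ell/2}V}+2\|w\|_\star\|\nabla F\|_\star .
\]
Since $4\sqrt e<7$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:curve}]
Put $B=K/\eta$, and let $\kappa=\sum_v|c_v|$ for the coefficients of
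$\nabla F$. Let $w_r$ and $\kappa_r$ be the restrictions of $\nabla F$ and
$\kappa$ to $\{\eta\kappa\le1\}$ for $r=0$, and to
$\{2^{r-1}<\eta\kappa\le2^r\}$ for $r\ge1$. Since
$|\nabla F|\le\min(\kappa,1/\eta)$ and $\int\kappa\,d\gamma\le K$,
\[
 \|w_r\|_\star^2\le2^{1-r}B,\qquad \|\kappa_r\|_\star^2\le2^rB .
\]
Take $\ell_r=2\log(1+mV/B)+4r$, and define
\[
 U_1=\sum_r\sqrt{\ell_r+1}\,\|w_r\|_\star,\qquad
 U_2=\sum_re^{-\ell_r/4}\|\kappa_r\|_\star .
\]
Then $U_1^2\le CB\log(2+mV/B)$ and $U_2\sqrt{mV}\le CB$. Sum
Lemma~\ref{lem:flux} over $r$ and use $\|\nabla F\|_\star\le U_1$. This
gives $\cA(F)\le U_1\sqrt{\cA(F)}+2U_1^2+7U_2\sqrt{mV}$, and hence
\[
 \cA(F)\le5U_1^2+14U_2\sqrt{mV}.
\]
The same argument applies to $F^{x,t}$, with its own prior variance, the
same numbers $\ell_r$, and the fields $\sqrt t\,w_r(x+\sqrt t\,\cdot)$. By
Minkowski's inequality, the corresponding sums have root mean squares in
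$x$ at most $\sqrt t\,U_1$ and $\sqrt t\,U_2$. The prior variance has mean
at most $V$. Therefore
\[
 \int_0^1\E_x\cA(F^{x,t})\frac{dt}t
 \le\int_0^1\Bigl(5U_1^2+14U_2\sqrt{mV/t}\Bigr)dt\le CB\log(2+mV/B).
\]
We conclude by Lemma~\ref{lem:flow} and the inequality
$u\log(2+m/u)\le\psi(u)+1$.
\end{proof}

\subsection{Metric entropy}

\begin{proposition}\label{prop:entropy}
For $K\ge1$, the class $\cH(\cV,K,\eta)$ contains a $\sqrt{K\eta}$-net for
$L^2(\gamma)$ of log-cardinality at most $\exp(C\psi(\eta^{-2}))$, where
$C$ is an absolute constant.
\end{proposition}

\begin{proof}
Let $\delta\ge\sqrt{K\eta}$, and let $F$ be uniform on a finite
$\delta/2$-separated subset $\mathcal T$ of the class that lies in a ball
of radius $\delta$. Apply Proposition~\ref{prop:curve} with $V=\delta^2$
and $\log(s\delta^2)=64C(1+\psi(\eta^{-2}))$. We get
$\mmse(s)\le\delta^2/64$. By Markov's inequality, the point of
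$\mathcal T$ nearest to $F_s$ equals $F$ with probability at least $3/4$.
Fano's inequality and \eqref{eq:duncan} give
\[
 \tfrac34\log|\mathcal T|\le\log2+\tfrac12s\delta^2
 \le\exp(C\psi(\eta^{-2})).
\]
This bounds the number of balls of radius $\delta/2$, centered in the
class, that are needed to cover its intersection with a ball of radius
$\delta$. Start from $\delta=1$ and halve the radius at most
$1+\log_2(1/\eta)$ times.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:junta}}

In this subsection the design is regular, and constants depend on
$\lambda$ and $T$. The first lemma says that an average of many
liabilities is nearly determined by the corresponding binary features.

\begin{lemma}\label{lem:decode}
There is $c\in(0,1)$ such that, for every $J\subseteq[d]$ and all
$|b_i|\le1$,
\[
 \E\Var\Bigl(\sum_{i\in J}b_iG_i\Bigm|X_J\Bigr)\le C|J|^{2-c}.
\]
\end{lemma}

\begin{proof}
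Write $G_i=\ip{a_i}{Z_0}+\sqrt\lambda\,W_i$, where $|a_i|\le1$ and $Z_0,W$
are independent standard Gaussian vectors. The sum
$\sqrt\lambda\sum_Jb_iW_i$ has variance at most $|J|$. It remains to treat
$\ip y{Z_0}$, where $y=\sum_Jb_ia_i$.

Given $X_J$, the negative log-density of $Z_0$ has Hessian
$H=\Id+\sum_J\kappa_ia_ia_i^\top$, where
\[
 \kappa_i=-\frac1\lambda(\log\Phi)''
 \Bigl((2X_i-1)\frac{\ip{a_i}{Z_0}-\tau_i}{\sqrt\lambda}\Bigr).
\]
The function $-(\log\Phi)''(t)$ is positive, tends to $1$ at $-\infty$,
and is equivalent to $t\varphi(t)$ at $+\infty$. It is thus at least
$ce^{-t^2/2}$, and a Gaussian tail bound gives
$\PP(\kappa_i<\beta)\le C\beta^{c}$ for $\beta\in(0,1]$.

The inequality of \citet{brascamp} states that
$\Var(\ip y{Z_0}\mid X_J)\le\E[y^\top H^{-1}y\mid X_J]$. Split
$y=y_1+y_2$, where $y_1$ collects the indices with $\kappa_i\ge\beta$. By
Cauchy--Schwarz,
\[
 y_1^\top H^{-1}y_1\le\sum_{\kappa_i\ge\beta}\frac{b_i^2}{\kappa_i}
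 \le\frac{|J|}\beta,\qquad
 y_2^\top H^{-1}y_2\le|y_2|^2\le|J|\cdot\#\{i\in J:\kappa_i<\beta\}.
\]
Take expectations and choose $\beta=|J|^{-1/2}$.
\end{proof}

The second lemma bounds the variance of a function on a cell. A part of
the gradient that is normal to a wall is weighted by the distance to that
wall.

\begin{lemma}\label{lem:needle}
Let $\nu$ be the law of $Z$ given $X_J=x$, and let $\Pi$ be an orthogonal
projection. Let $F:\R^d\to[0,1]$ satisfy
$\nabla F=\sum_{i\in J}b_iv_i+y+y'$, where $b_i,y,y'$ are bounded
continuous functions, $y=\Pi y$ and $|y|\le\Lambda$. For every $z_0$,
\[
 \Var_\nu(F)\le8\int\Psi\,d\nu,\qquad
 \Psi(z):=\sum_{i\in J}|b_i(z)|\,|\ip{v_i}z-\tau_i|+|y'(z)|
 +\Lambda|\Pi(z-z_0)| .
\]
\end{lemma}

\begin{proof}
We use the localization lemma of \citet{kls}. It states that if $g_1,g_2$
are bounded and continuous on a bounded open convex set, with
$\int g_1=0<\int g_2$, then the same two relations hold for some
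log-concave probability measure on a segment of that set.

Suppose that the conclusion fails. Then it also fails on the intersection
of the cell with a large ball. Let $\bar F$ be the Gaussian mean of $F$
there. Apply localization to $F-\bar F$ and $(F-\bar F)^2-8\Psi$, each
multiplied by the Gaussian density. We obtain a segment $z(t)=z_*+te$,
$t\in[t_-,t_+]$, $|e|=1$, inside the cell, and a probability density $p$
on it such that $\Var_p(F)>8\E_p\Psi$. (The segment cannot be a point.)
The density $p$ is a log-concave function times $e^{-t^2/2}$, so its
variance is at most $1$.

Let $U$ be the distribution function of $p$, and put $\omega=U(1-U)/p$.
Since $0\le F\le1$,
\[
 \Var_p(F)\le\iint|F(z(s))-F(z(t))|\,p(s)p(t)\,ds\,dt
 \le2\E_p\bigl[\omega\,|\ip{\nabla F}e|\bigr].
\]
By log-concavity, $p/(1-U)$ is nondecreasing and $p/U$ is nonincreasing.
Hence $p(s)\le p(t)/(1-U(t))$ for $s\le t$, and $p(s)\le p(t)/U(t)$ for
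$s\ge t$. It follows that
\[
 \omega(t)\le\min(t-t_-,\,t_+-t),\qquad
 \omega(t)\le\frac1{\sup p}\le4\inf_{t_0}\int|s-t_0|\,p(s)\,ds\le4 .
\]
The segment crosses no hyperplane indexed by $J$, so the first bound gives
$\omega|\ip{v_i}e|\le|\ip{v_i}z-\tau_i|$. The second gives
$\omega|\ip{y'}e|\le4|y'|$. It also gives
$\omega|\ip ye|\le4\Lambda\E_p|\Pi(z-z_0)|$, because
$|\Pi(z(s)-z_0)|\ge|\Pi e|\,|s-t_0|$ for a suitable $t_0$. Thus
$\Var_p(F)\le8\E_p\Psi$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:junta}]
We may assume that $K\eta\le1$. Take $h,F,c_i$ from
Lemma~\ref{lem:smooth}, write $I_i=I_i(f)$, and set
\[
 \Lambda=\eta^{-2},\qquad p=\lceil6\eta^{-2}\log(1/\eta)\rceil,\qquad
 \alpha=e^{-C_1\psi(p)},\qquad\delta=\alpha^{C_2},
\]
where $C_1$ and $C_2$ are large constants. Let $J_1=\{i:I_i>\delta\}$. Let
$\Pi$ project on the eigenvectors of $\sum_{i\notin J_1}I_iv_iv_i^\top$
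with eigenvalue at least $\alpha$. Then $|J_1|\le K/\delta$, and $\Pi$ has
rank at most $K/\alpha$. Finally, let
\[
 E=\Bigl\{\sum_ic_i\le\Lambda\Bigr\},\qquad
 w=\one_E\sum_{i\notin J_1}c_iv_i,\qquad u=(\Id-\Pi)w .
\]

\noindent\textbf{Step 1: The field $Pu$ is small.}
For a unit vector $v$, Cauchy--Schwarz gives
\[
 \E\ip vu^2\le\Lambda\sum_{i\notin J_1}I_i\ip{(\Id-\Pi)v}{v_i}^2
 \le\Lambda\alpha .
\]
Let $u_p$ be the part of $u$ of Hermite degree at most $p$. Gaussian
hypercontractivity \citep{nelson} bounds the $L^r$ norm of a polynomial of
degree $p$ by $(r-1)^{p/2}$ times its $L^2$ norm. Take $r=2+\log d/p$, so
that $d^{1/r}\le e^p$. Then
\[
 \|u_p\|^2=\E\ip w{u_p}\le\Lambda\,\E\max_i|\ip{v_i}{u_p}|
 \le\Lambda e^p(r-1)^{p/2}\sqrt{\Lambda\alpha}\le\eta^2
\]
if $C_1$ is large. Therefore
$\|Pu\|^2\le\|u_p\|^2+\rho^{2p}\Lambda^2\le2\eta^2$.

\medskip\noindent\textbf{Step 2: The vector $\Pi Z$ is observable.}
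Include each $i\notin J_1$ in a set $J_2$, independently and with
probability $I_i/\delta$. Let $e$ range over an orthonormal eigenbasis of
the range of $\Pi$, with eigenvalues $\alpha_e\ge\alpha$. The vector
\[
 \hat e=\frac\delta{\alpha_e}\sum_{i\in J_2}\ip{v_i}e\,v_i
\]
has mean $e$, and $\E|\hat e-e|^2\le\delta K/\alpha^2$. By Markov's
inequality, we can fix $J_2$ with $|J_2|\le3K/\delta$ and
$\sum_e|\hat e-e|^2\le3\delta K^2/\alpha^3$. Let $J=J_1\cup J_2$, with one
index added if this set is empty. Lemma~\ref{lem:decode}, applied to each
$\ip{\hat e}Z$, gives
\[
 \E\bigl|\Pi(Z-\E[Z\mid X_J])\bigr|^2
 \le\frac{6\delta K^2}{\alpha^3}
 +C\,\frac K\alpha\Bigl(\frac\delta\alpha\Bigr)^2
 \Bigl(\frac{3K}\delta\Bigr)^{2-c}\le\eta^6
\]
if $C_2$ is large, because $K\le1/\eta\le1/\alpha$. Also
$\log|J|\le C\psi(p)$, which is the required bound on the size.

\medskip\noindent\textbf{Step 3: Conclusion.}
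We have $\nabla F=\sum_{i\in J_1}\rho P(\one_Ec_i)\,v_i+y+y'$, where
\[
 y=\rho\,\Pi Pw,\qquad y'=\rho Pu+\rho P(\one_{E^c}\nabla Ph).
\]
Here $|y|\le\Lambda$. Since $\gamma(E^c)\le K/\Lambda$, Step~1 gives
$\E|y'|\le\sqrt2\,\eta+K\eta$. Apply Lemma~\ref{lem:needle} on each cell,
with $z_0=\E[Z\mid X_J=x]$, and average over the cells. By
Lemma~\ref{lem:smooth}(ii) and Step~2,
\[
 \E\Var(F\mid X_J)\le8\bigl(2(1+T)K\eta+\sqrt2\,\eta+K\eta
 +\Lambda\eta^3\bigr)\le CK\eta .
\]
The theorem follows, since $\|h-F\|^2\le K\eta$.
\end{proof}

\section{Proof of the upper bounds}\label{sec:upper}

\subsection{The estimator}

Both upper bounds are trivial when $k_n$ is below a constant. We therefore
assume that $k_n$ is large, which forces $n$ to be large and
$\log d\le n^{1/4}$. Take $\eta^{-2}=ck_n$ if the design is known or if
$d\le n^{1/10}$. Otherwise take $\eta^{-2}=ck_n/\log k_n$. By
\eqref{eq:psi}, we can fix $c$ so small that the nets of
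Proposition~\ref{prop:entropy} have log-cardinality at most $n^{1/10}$
and, in the second case, the set of Theorem~\ref{thm:junta} has at most
$n^{1/10}$ elements.

\begin{procedure}[Least squares over latent nets]\leavevmode

\noindent\emph{Step 0 (Sample splitting).} Divide the data into two
halves, of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$.

\noindent\emph{Step 1 (Design).} If the design is known, set
$(\hat\Sigma,\hat\tau)=(\Sigma,\tau)$ and $\cJ=\{[d]\}$. Otherwise, choose
a regular design $(\hat\Sigma,\hat\tau)$ whose moments $\E X_iX_j$,
$i,j\le d$, are closest in maximum norm to the empirical moments of the
first half. In this case, $\cJ$ consists of all nonempty sets of at most
$n^{1/10}$ features.

\noindent\emph{Step 2 (Candidates).} For $J\in\cJ$, let $\cV_J$ consist of
the coordinate vectors of $\R^J$ and the vectors
$\hat u_i=\hat\Sigma_{JJ}^{-1/2}\hat\Sigma_{Ji}$, $i\le d$. These have norm
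at most $1$, because $\hat\Sigma$ is a correlation matrix. For a standard
Gaussian vector $U$ in $\R^J$, let $\hat X$ be obtained by thresholding
$\hat\Sigma_{JJ}^{1/2}U$ at $\hat\tau_J$. For each power of two
$K'\in[1,4/\eta]$ and each $\tilde F$ in the net of $\cH(\cV_J,K',\eta)$,
form
\[
 g(x)=\E[\tilde F(U)\mid\hat X=x_J].
\]
Let $\cN$ be the set of all these functions.

\noindent\emph{Step 3 (Selection).} Let $\hat f_n$ minimize the sum of
squared residuals over $\cN$ on the second half.
\end{procedure}

The procedure does not use $K$. By the choice of $\eta$, we have
$\log|\cN|\le C\sqrt n$.

\subsection{Proofs of Theorem~\ref{thm:main}(i) and
Theorem~\ref{thm:adaptive}}

It suffices to prove that $R(\hat f_n,f)\le CK\eta$, and we may assume that
$K\eta\le1$.

\medskip\noindent\textbf{Step 1: Accuracy of the design.}
Suppose that the design is unknown. By Hoeffding's inequality, all
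empirical moments are within $n^{-1/3}$ of their means, except with
probability at most $2d^2e^{-n^{1/3}/2}\le1/n$. The exceptional event adds
at most $1/n$ to the risk, and we discard it. The derivative of $\E X_i$
in $\tau_i$ is $-\varphi(\tau_i)$. The derivative of $\E X_iX_j$ in
$\Sigma_{ij}$ is the density of $(G_i,G_j)$ at $(\tau_i,\tau_j)$
\citep{plackett}. Both are bounded away from zero when $|\tau_i|\le T$ and
$|\Sigma_{ij}|\le1-\lambda$, and the moments are Lipschitz in $\tau$. Hence
all entries of $\hat\tau-\tau$ and $\hat\Sigma-\Sigma$ are at most
$Cn^{-1/3}$ in absolute value.

Fix $J\in\cJ$. Realize $U$ as $\Sigma_{JJ}^{-1/2}G_J$, and put
$u_i=\Sigma_{JJ}^{-1/2}\Sigma_{Ji}$. The square root and its inverse are
Lipschitz in operator norm on matrices $\succeq\lambda\Id$. Consequently,
\begin{equation}\label{eq:design}
 \max_i\|\hat u_i-u_i\|_{\ell_1}\le C|J|^2n^{-1/3}\le1,\qquad
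 \pi_0:=\PP(\hat X\ne X_J)\le Cn^{-1/18}.
\end{equation}
For the second bound, note that each $G_j-\tau_j$ is perturbed by at most
$\beta=C|J|n^{-1/3}$ in $L^2$. Its sign therefore changes with probability
at most $C\beta^{2/3}$, and we sum over $j\in J$. If the design is known,
then $\hat u_i=u_i$ and $\pi_0=0$.

\medskip\noindent\textbf{Step 2: Approximation.}
There is $J\in\cJ$ with $\E\Var(f(X)\mid X_J)\le CK\eta$. Indeed, take
$J=[d]$ if this set belongs to $\cJ$, and use Theorem~\ref{thm:junta}
otherwise. Let $F$ be as in Lemma~\ref{lem:smooth}, and put
$F_J(U)=\E[F(Z)\mid U]$. The vector $U$ consists of orthonormal
coordinates of $Z$, in which $v_i$ projects to $u_i$. Hence
\[
 |\nabla F_J|\le1/\eta,\qquad
 \nabla F_J(U)=\rho\sum_i\E[Pc_i(Z)\mid U]\,u_i .
\]
Expanding $u_i-\hat u_i$ on the coordinate vectors and using
\eqref{eq:design}, we find that $F_J\in\cH(\cV_J,2K,\eta)$. Take
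$K'\in[2K,4K]$. The corresponding net contains an element $\tilde F$ with
$\|F_J-\tilde F\|\le2\sqrt{K\eta}$. Let $g$ be its candidate, viewed as a
function of $x_J$. Since $\hat X$ is a function of $U$,
\begin{align*}
 \|f(X)-g(X_J)\|
 &\le\|f(X)-\E[f(X)\mid\hat X]\|+\|h-F\|+\|F_J-\tilde F\|+\sqrt{\pi_0}\\
 &\le\sqrt{\E\Var(f(X)\mid X_J)}+3\sqrt{K\eta}+2\sqrt{\pi_0}.
\end{align*}
As $K\eta\ge c/\sqrt{\log n}$, we conclude that
$\min_{g\in\cN}\|g-f\|^2\le CK\eta$.

\medskip\noindent\textbf{Step 3: Selection.}
Condition on the first half. For $g\in\cN$, let
$D(g)=(Y-g(X))^2-(Y-f(X))^2$, and let $S(g)$ be its sum over the second
half. With $t=1/(4+4\sigma^2)$, the noise condition gives
\[
 \E e^{-tD(g)}\le\E e^{-t(g(X)-f(X))^2/2}\le e^{-t\|g-f\|^2/4}.
\]
By Jensen's inequality,
$\E\max_g\{n_2\|g-f\|^2/4-S(g)\}\le t^{-1}\log|\cN|$. On the other hand,
$\E S(\hat f_n)\le n_2\min_g\|g-f\|^2$. Therefore
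\[
 \E\|\hat f_n-f\|^2\le4\min_{g\in\cN}\|g-f\|^2+\frac{4\log|\cN|}{tn_2}
 \le CK\eta .
\]
This proves both results. \qed

\section{Proof of the lower bound}\label{sec:lower}

The features will act as repeated noisy measurements of a latent vector of
dimension $O(\log d)$. We then encode a rich family of functions of this
vector as monotone functions of the features. Throughout, $n$ is large in
terms of $a$ and $\sigma$.

\subsection{The construction}

Let $c_0$ be a small absolute constant and $M\ge2$ an integer. Set
\[
 b=\Bigl\lceil\frac{\log d}{\log n}\Bigr\rceil,\qquad
 k=\Bigl\lceil\frac{2\log n}{\log(2bM)}\Bigr\rceil,\qquad
 q=kb,\qquad N=(2bM)^k .
\]
Then $N\ge n^2$ and $k\le2k_n+1$. Moreover,
$q\le(1+1/a)(2/\log(2M)+1/\log n)\log d$. We fix $M$, in terms of $a$, so
that $q\le c_0\log d$.

\medskip\noindent\textbf{Step 1: Random latent functions.}
For $z\in\R^b$, define the unit vector
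\[
 u(z)=(bM)^{-1/2}\bigl(\cos2\pi l\Phi(z_i),\ \sin2\pi l\Phi(z_i)
 \bigr)_{i\le b,\ l\le M}.
\]
The map $u$ is Lipschitz with constant $M\sqrt{2\pi/b}$. For $z\in\R^q$,
cut into $k$ blocks, let
$U(z)=u(z^{(1)})\otimes\dots\otimes u(z^{(k)})\in\R^N$. The map $U$ has the
same Lipschitz constant, because $1-\prod_jt_j\le\sum_j(1-t_j)$ for
$t_j\in[-1,1]$. If $Z$ is standard Gaussian in $\R^q$, then
$\E\,U(Z)U(Z)^\top=\Id/N$.

Draw $\omega\sim N(0,\Id_N)$ independently of $Z$, and define
\[
 h_\omega(z)=\ip\omega{U(z)},\qquad r=\frac1{20M\sqrt{2\pi k}},\qquad
 H_\omega(z)=\min\Bigl\{1,\frac{\mathrm{dist}(z,\{h_\omega\le0\})}r\Bigr\}.
\]
The function $H_\omega$ is $1/r$-Lipschitz. It equals
$\one\{h_\omega>0\}$, except possibly at points where
$0<h_\omega(z)\le\sup_{|y|\le r}(h_\omega(z)-h_\omega(z+y))$. By the
Sudakov--Fernique comparison with a linear Gaussian process, this supremum
has mean at most $rM\sqrt{2\pi q/b}=1/20$. Since $h_\omega(z)$ is standard
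normal for each $z$,
\begin{equation}\label{eq:corr}
 \E[H_\omega(Z)h_\omega(Z)]\ge\frac1{\sqrt{2\pi}}-\frac1{20}\ge\frac13 .
\end{equation}

\medskip\noindent\textbf{Step 2: Monotone extension.}
Let $a_1,\dots,a_L$ be a $\frac12$-net of the unit sphere of $\R^q$, with
$L\le5^q$. Then $\max_l\ip{a_l}y\ge|y|/2$ for all $y$. For $g\in\R^L$, put
\[
 \bar H_\omega(g)=\sup_z\Bigl(H_\omega(z)-\frac2r
 \max_l(\ip{a_l}z-g_l)_+\Bigr)_+ .
\]
This function is monotone, takes values in $[0,1]$, and is $2/r$-Lipschitz
for the maximum norm. It equals $H_\omega(z)$ at $g=(\ip{a_l}z)_l$.
Convolve it with a smooth product density supported in $[-r/100,r/100]^L$.
The result $\tilde H_\omega$ is monotone and satisfies
\[
 |\tilde H_\omega-\bar H_\omega|\le\frac1{50},\qquad
 \sum_l\partial_l\tilde H_\omega\le\frac2r,\qquad
 |\partial_l\partial_{l'}\tilde H_\omega|\le\frac C{r^2}.
\]
Let $\chi$ be smooth, with $\chi(t)=t$ for $|t|\le10\sqrt q$, $\chi'(t)=0$
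for $|t|\ge11\sqrt q$, $0\le\chi'\le1$ and $|\chi''|\le C$. Define
\[
 \Psi_\omega(p)=\tilde H_\omega\bigl((\chi(\Phi^{-1}(p_l)))_{l\le L}\bigr),
 \qquad p\in[0,1]^L .
\]
Its partial derivatives of orders one and two are bounded by
$A=M^2e^{Cq}$, where $C$ is absolute.

\medskip\noindent\textbf{Step 3: The design.}
Let $Q=\lfloor\sqrt d\rfloor$. We take $c_0$ so small that
$L^2e^{Cq}\le d^{1/8}$. For large $n$, we then have $LQ\le d/2$ and
$AL^2/\sqrt Q\le1/100$. Take the $LQ$ liabilities
\[
 G_{lj}=\frac{\ip{a_l}Z+W_{lj}}{\sqrt2},\qquad l\le L,\quad j\le Q,
\]
where the $W_{lj}$ are independent standard normal variables. The other
liabilities, which we call spare, are independent and standard normal. All
thresholds are zero, and $\Sigma\succeq\frac12\Id$.

Put $\hat p_l=Q^{-1}\sum_jX_{lj}$, and define the monotone function
$f^0_\omega(X)=\Psi_\omega(\hat p)$. Given $Z$, the $\hat p_l$ are
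independent binomial proportions with means $p_l=\Phi(\ip{a_l}Z)$. Since
$\PP(|Z|>10\sqrt q)\le1/100$,
\[
 \|f^0_\omega(X)-H_\omega(Z)\|\le\frac{AL}{\sqrt Q}+\frac1{10}+\frac1{50}
 \le\frac16 .
\]
Together with \eqref{eq:corr}, this gives
\begin{equation}\label{eq:corr2}
 \E[f^0_\omega(X)h_\omega(Z)]\ge\frac16 .
\end{equation}

\medskip\noindent\textbf{Step 4: Influence.}
The derivative of $\E[\Psi_\omega(\hat p)\mid Z]$ in $p_l$ is
$\E[\partial_l\Psi_\omega(\tilde p)\mid Z]$, where $\tilde p$ is obtained
from $\hat p$ by replacing $X_{l1}$ with an independent uniform variable
on $[0,1]$. This differs from $\partial_l\Psi_\omega(p)$ by at most
$2AL/\sqrt Q$. Raising all liabilities by $u$ changes $p_l$ into
$\Phi(\ip{a_l}Z+\sqrt2\,u)$. By the chain rule,
$\sum_l\varphi(\ip{a_l}Z)\,\partial_l\Psi_\omega(p)\le2/r$. Hence
\eqref{eq:russo} gives, for every $\omega$,
\[
 I(f^0_\omega)\le2\sqrt\pi\Bigl(\frac2r+\frac{2AL^2}{\sqrt Q}\Bigr)
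 \le C_a\sqrt k,
\]
where $C_a$ depends only on $a$. Let $s\ge0$ be the smallest integer with
$2^{-s}C_a\sqrt k\le K$. Then $s\le d/2$, so we can choose spare features
$x'_1,\dots,x'_s$ and set
\[
 f_\omega(x)=\tfrac12\,f^0_\omega(x)\,x'_1\cdots x'_s .
\]
This function is monotone, and
$I(f_\omega)\le\frac12(K+s2^{1-s})\le K$. Thus
$f_\omega\in\cF_K(\Sigma,0)$ for every $\omega$.

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

Generate the data from $f_\omega$. Comparison with pure noise shows that
their mutual information with $\omega$ is at most $n/(8\sigma^2)$. Let
$\tilde f$ be an estimator, which we may take with values in
$[0,\frac12]$. Let $g(x)$ be $2\tilde f(x)$ with $x'_1,\dots,x'_s$ set to
one, and put $y=\E[g(X)U(Z)\mid\text{data}]$ for a fresh pair $(X,Z)$.
Bessel's inequality gives $|y|\le N^{-1/2}$. By the Donsker--Varadhan
inequality, for every $t>0$,
\[
 t\,\E\ip\omega y\le\frac n{8\sigma^2}+\frac{t^2}{2N}.
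\]
Optimizing in $t$ and using $N\ge n^2$, we get
$\E[g(X)h_\omega(Z)]\le1/(2\sigma\sqrt n)\le1/12$. By \eqref{eq:corr2} and
Cauchy--Schwarz, $\E(g(X)-f^0_\omega(X))^2\ge1/144$. Finally, restrict the
risk to the event $X'_1=\dots=X'_s=1$:
\[
 \sup_{f\in\cF_K(\Sigma,0)}R(\tilde f,f)\ge\frac{2^{-s}}{576}
 \ge c\min\Bigl\{1,\frac K{\sqrt k}\Bigr\}
 \ge c'\min\Bigl\{1,\frac K{\sqrt{k_n}}\Bigr\}. \qquad\qed
\]

\section{Discussion}\label{sec:disc}

\noindent\textbf{Worst case and individual designs.}
Theorem~\ref{thm:main} is sharp for the least favorable design. A
particular design may be easier, and we do not determine the exact rate
under the uniform design.

\medskip\noindent\textbf{The cost of an unknown design.}
The extra factor in Theorem~\ref{thm:adaptive} comes from the degree
$p\asymp\eta^{-2}\log(1/\eta)$ in the proof of Theorem~\ref{thm:junta}. We
do not know whether it is necessary.

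\begin{openproblem}
Does Theorem~\ref{thm:junta} hold with $\psi(\eta^{-2})$ in place of
$\psi(\eta^{-2}\log(1/\eta))$? This would give the exact rate for unknown
regular designs whenever $d\ge n^a$.
\end{openproblem}

\noindent\textbf{Irregular designs.}
Theorem~\ref{thm:main}(i) covers Example~\ref{ex}(c), where selecting
$d^{o(1)}$ features cannot work. Adapting to an unknown design of this
kind would require a different use of the estimated correlations.

\medskip\noindent\textbf{Computational cost.}
The estimator searches over nets, and we make no claim that it can be
computed efficiently.

\begin{openproblem}
Which rates can be attained in time polynomial in $n$ and $d$, uniformly
over regular probit designs?
\end{openproblem}

\end{document}
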